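\documentclass[twocolumn,notitlepage]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{Local Hamiltonian Learning Using a Trusted Simulator\\ and Arbitrarily Weak Static Fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Wiebe, Granade, Ferrie and Cory proposed learning the Hamiltonian of an untrusted device by letting it evolve without interruption and undoing the evolution on a trusted simulator. For commuting Ising models they observed an error that falls exponentially with the number of experiments. We prove that echoes achieve this for every local qubit Hamiltonian of bounded degree with known interaction terms, commuting or not, provided that static, site-dependent single-qubit fields can be set before each run. The fields may have any fixed strength, however small compared with the couplings. A polynomial-time algorithm then learns $d$ parameters to root-mean-square error $\epsilon$ from $O(d\log(1/\epsilon))$ two-outcome experiments, unless $\epsilon$ is doubly exponentially small in $\sqrt d$. This number is optimal, and the total evolution time $O(\sqrt d/\epsilon)$ has Heisenberg scaling. The fields cannot in general be omitted. Near a generic point of any finite-dimensional linear model, uninterrupted experiments can converge exponentially if the accessible energy gaps determine the parameters, and otherwise $\Omega(\epsilon^{-2})$ of them are needed.
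\end{abstract}
\maketitle

An analog quantum simulator is useful only to the extent that we know which Hamiltonian it implements. Finding out is hardest for the devices of greatest interest, whose dynamics are strongly interacting and whose controls are slow and weak. Wiebe, Granade, Ferrie and Cory~\cite{WGFC} suggested an experiment suited to such devices. The system evolves on its own, its state is swapped into a trusted simulator, and the simulator runs a guessed Hamiltonian backward. Their numerical results for Ising models without a transverse field indicated that each digit of accuracy in $d$ parameters costs $O(d)$ such echoes. They noted that two-outcome experiments cannot do better, and left open whether this bound can be reached. The method was later extended to smaller trusted simulators~\cite{WGC} and demonstrated in the laboratory~\cite{Wang}.

Rigorous protocols now reach error $\epsilon$ for noncommuting Hamiltonians in total evolution time proportional to $1/\epsilon$, which is the Heisenberg limit. They work by overpowering the unknown dynamics. Some interrupt the evolution with many control operations~\cite{HTFS,BLMTlearn,Hu,ShinTong}. Others cancel it with a control Hamiltonian as strong as the system's own~\cite{DOS}. Static single-qubit fields also suffice if they are strong enough to make the unknown Hamiltonian a perturbation~\cite{BZMT,SLMT}. With no control, the Heisenberg limit is in general unattainable~\cite{DOS,Gong}, and thermalization is one of the obstacles~\cite{DOS}. To our knowledge, no general protocol was known for static fields weaker than the couplings, where the system is free to scramble throughout the experiment.

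We show that an arbitrarily weak field is enough when a trusted simulator is available. The idea is to use thermal equilibrium as the probe. A thermal expectation value does not decay, however chaotic the dynamics, so the thermal average of the error in our guess accumulates as a phase in the echo. Each Hamiltonian supplies only one such number at a given temperature. Weak random fields change which linear combination of the parameters this number represents, and we prove that the resulting combinations are uniformly well conditioned at every system size. Each experiment therefore yields a constant amount of information.

We now specify the model. Before each experiment the user chooses a setting $b\in\{-1,0,1\}^{3n}$, and the $n$ qubits of the device then evolve under
\begin{equation}\label{eq:model}
H(x,b)=\sum_{a=1}^d x_aO_a(b)+\nu\sum_{i,\alpha}b_{i\alpha}\sigma_i^\alpha .
\end{equation}
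The vector $x\in[-1,1]^d$ is unknown and $\nu\in(0,1]$ is the field strength. The operators $O_a$ are known and distinct, and at most $g$ of them act on any one qubit. Each is of one of two kinds. A \emph{coupling} is a nonidentity Pauli string on at most $k$ qubits, where $k\ge2$. A \emph{calibration term} is
\begin{equation}\label{eq:cal}
O_a(b)=\tfrac12\beta\nu\,\big(b_{i\alpha}\sigma_i^{\alpha'}+b_{i\alpha'}\sigma_i^{\alpha}\big),
\end{equation}
where $\alpha=\alpha'$ is allowed and $\beta=\beta(k,g)$ is a small constant fixed below. Calibration terms are optional. They describe unknown errors, of relative size up to $\beta$, in the gains of the fields and in the angles between their axes. The fields therefore need not be calibrated in advance to the target precision.

An \emph{uninterrupted experiment} consists of choosing a setting, preparing a state (possibly with ancillas), letting the device evolve once, and measuring. Later experiments may depend on earlier outcomes. We write $N$ for the number of experiments and $T$ for their total evolution time, both in the worst case. An estimate $\hat x$ has error $\epsilon$ if $\|\hat x-x\|_2\le\epsilon\sqrt d$.

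\begin{theorem}\label{thm:main}
For all $k$ and $g$ there are constants $\beta,c,C>0$ with the following property. For every model~\eqref{eq:model}, every $x\in[-1,1]^d$ and all $\epsilon,\eta\in(0,\frac12]$, the algorithm below attains error $\epsilon$ with probability at least $1-\eta$. It uses uninterrupted two-outcome experiments, with
\begin{align}
N&\le C\nu^{-4k}L\,\big[d+\log^2(L/\eta)\big],\label{eq:N}\\
T&\le C\nu^{-3k}\,\frac{d+\log(1/\eta)}{\epsilon\sqrt d},\label{eq:T}
\end{align}
where $L=\lceil\log_2(1/\epsilon)\rceil$. Each experiment calls the trusted simulator once. The guarantee still holds if the outcome probabilities of every experiment are wrong by up to $c\nu^{2k}$.

For fixed $k$, the numbers $1/\beta$, $1/c$ and $C$ are bounded by polynomials in $g$, and the classical computation takes time polynomial in $n$, $1/\nu$, $L$ and $\log(1/\eta)$.
\end{theorem}

Fix $k$, $g$, $\nu$ and $\eta$. Then $N=O(d\log(1/\epsilon))$ whenever $\log L\le\sqrt d$, with a constant independent of $n$. This matches the counting bound of Ref.~\cite{WGFC}, which in our normalization is $N\ge d\log_2(1/(3\epsilon))-1$. If all $k$-body interactions are allowed, then $g$ is polynomial in $n$, and the number of experiments per digit remains polynomial.

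The experiment works as follows. Let $\hat x$ be the current estimate. Draw $b$ uniformly at random, and set
\begin{equation}
K=H(\hat x,b),\qquad \rho_b=e^{-\beta K}/\tr e^{-\beta K}.
\end{equation}
Draw a pure state $\ket\phi$ from an ensemble whose average is $\rho_b$, a uniformly random computational basis state $\ket{\phi'}$, and a random sign $\kappa$. At our temperature $\ket\phi$ can be taken to be a product state and sampled classically~\cite{BLMTgibbs}. Using one flag qubit, the trusted simulator prepares
\begin{equation}\label{eq:cat}
\ket\psi=\big(\ket0\ket{\phi'}+\ket1\ket\phi\big)/\sqrt2 .
\end{equation}
The $n$ system qubits are swapped into the device, evolve for time $t$, and are swapped back. The simulator applies $e^{iKt}$ and multiplies the $\ket1$ branch of the flag by $-i\kappa e^{imt}$, where $m$ is a known offset. It then tests whether the state has returned to $\ket\psi$. We record $y=2\kappa$ if it has and $y=0$ otherwise.

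Put $e=x-\hat x$, so that the error in the guess is $V_b=\sum_ae_aO_a(b)$, and let $f(b)=\tr\rho_bV_b$. We show in the appendices that
\begin{equation}\label{eq:signal}
\E[y\,|\,b]=-\sin\big(t(f(b)-m)\big)+O\big(t^2\|e\|_2^2\big).
\end{equation}
The remainder does not involve $t\|K\|$, because $\rho_b$ is stationary under $K$. We may therefore take $t$ proportional to $1/\|e\|_2$, even when this is far longer than the scrambling time.

To recover $e$ from $f$, we correlate the outcomes with the fields. Associate with a coupling $\prod_i\sigma_i^{\alpha_i}$ the monomial $p_a(b)=\prod_ib_{i\alpha_i}$, and with the term~\eqref{eq:cal} the monomial $p_a(b)=b_{i\alpha}b_{i\alpha'}$. Form $\chi_a(b)$ from $p_a$ by replacing each variable $u$ that occurs once by $\sqrt{3/2}\,u$, and a squared variable $u^2$ by $(3u^2-2)/\sqrt2$. The $\chi_a$ are orthonormal and have mean zero. With $S_a$ the set of qubits on which $O_a$ acts, define the known constants
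\begin{equation}\label{eq:lambda}
\lambda_a=(-1)^{|S_a|}\,\E\big[\chi_a(b)\,p_a(\beta\nu b)\big].
\end{equation}
They satisfy $|\lambda_a|\ge\mu:=(\beta\nu/2)^k$. The central estimate, proved in Appendix~\ref{app:thermal}, is
\begin{equation}\label{eq:response}
\sum_a\Big(\frac{\E[\chi_af]}{\lambda_a}-e_a\Big)^2\le\frac{\|e\|_2^2}{64}.
\end{equation}
It holds for every $\nu\in(0,1]$. The small parameter is the in/verse temperature of the probe, which we are free to choose.

The algorithm starts from $\hat x=0$ and $r=\sqrt d$ and runs $L$ stages. Each stage halves a bound $r$ on $\|e\|_2$ in two steps. Below, $\Gamma$ is a constant from Lemma~\ref{lem:thermal}, and the repetition numbers $M_0$ and $M$ are fixed in Appendix~\ref{app:conv}.
\begin{enumerate}
\item \emph{Center the phase.} Set $m=0$, $J=\lceil\frac12\log_2d\rceil$ and $w=2^J\Gamma r$. Repeat the following $J$ times. Run $M_0$ experiments with $t=1/(24w)$ and compute their mean outcome $\bar y$. Replace $m$ by $m-\bar y/t$, and halve $w$.
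\item \emph{Update the guess.} Run $M$ experiments with $t=\mu/(48\Gamma^2r)$, obtaining pairs $(b_j,y_j)$. Replace
\begin{equation}\label{eq:update}
\hat x_a\ \mapsto\ \hat x_a-\frac1{Mt\lambda_a}\sum_{j=1}^My_j\,\chi_a(b_j),
\end{equation}
clip each entry to $[-1,1]$, and halve $r$.
\end{enumerate}
As in the particle guess heuristic of Ref.~\cite{WGFC}, the evolution time is inversely proportional to the current uncertainty. The Bayesian update is replaced by~\eqref{eq:update}, so no particles or likelihood evaluations are needed. The first step is a version of robust phase estimation~\cite{KLY}.

We next ask what happens without the fields, or with any other restricted set of settings. The following criterion applies to arbitrary linear models. It rests on the known fact that uninterrupted evolution amplifies changes of eigenvalues but not changes of eigenvectors~\cite{PangBrun,DOS,Gong}.

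\begin{theorem}\label{thm:dichotomy}
Let $H(x,b)$ be finite Hermitian matrices that are affine in $x\in\mathbb R^d$, with $b$ in a finite set. For almost every $x_0$, the eigenvalue differences of all the $H(x,b)$ are analytic near $x_0$ and their Jacobian has locally constant rank $R$. Suppose $x$ is known to lie in a sufficiently small ball around $x_0$. Consider attaining error $\epsilon\to0$ with probability $2/3$ by uninterrupted experiments.
\begin{enumerate}
\item[(i)] If $R=d$, then $O(d\log(1/\epsilon))$ two-outcome experiments suffice.
\item[(ii)] If $R<d$, then $\Omega(\epsilon^{-2})$ experiments are necessary, with any number of outcomes.
\end{enumerate}
The range of $\epsilon$, and the constant in (ii), may depend on the model and on $x_0$.
\end{theorem}

The Ising models of Ref.~\cite{WGFC} belong to case (i). Adding unknown transverse fields to an open Ising chain of $n\ge2$ spins moves it to case (ii). There are then $2n-1$ parameters, while the spectrum is determined by $n$ free-fermion energies. Exponential convergence is thus impossible for this simple extension of the original example, and Theorem~\ref{thm:main} restores it for every $\nu>0$.

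Weak fields do carry a cost. Ref.~\cite{BZMT} proves $T=\Omega(1/(\nu\epsilon+\epsilon^2))$. A similar two-point argument shows that the exponent of $\nu$ must grow with the locality.

\begin{theorem}\label{thm:time}
For each $k$ there are constants $c_k,\nu_k>0$ and a model with $k+1$ couplings on $k$ qubits for which the following holds. If $\nu,\epsilon\le\nu_k$, then every protocol that attains error $\epsilon$ with probability $2/3$, using uninterrupted experiments and static single-qubit fields with components at most $\nu$ in magnitude, has
\[
T\ge\frac{c_k}{\nu^k\epsilon+\epsilon^2}.
\]
\end{theorem}

In conclusion, uninterrupted echoes attain the counting bound for all bounded-degree qubit Hamiltonians once the device has weak tunable local fields. Reaching the Heisenberg limit does not require control that is fast or strong compared with the interactions. The burden moves to the trusted simulator, which must be as large as the device and must reverse long evolutions with small constant total error. Protocols with strong control do not need such a simulator, and some have a better dependence of $T$ on the system size~\cite{HTFS,BLMTlearn}. Our constants are large, and the optimal exponent of $1/\nu$ in $T$ is determined only to lie between $k$ and $3k$. We also leave open what is possible with spatially uniform fields, or with unknown crosstalk between the fields.

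\onecolumngrid
\appendix

\section{Echoes of Stationary States}\label{app:echo}

We first bound the deviation of an echo from a pure phase. Throughout, $\tau$ denotes the normalized trace, $\|\cdot\|$ the operator norm and $\|\cdot\|_{\rm HS}$ the Hilbert--Schmidt norm. We write $\Var_\rho V=\tr\rho V^2-(\tr\rho V)^2$.

\begin{lemma}\label{lem:echo}
Let $K$ and $V$ be Hermitian, let the state $\rho$ commute with $K$, and put $W(t)=e^{iKt}e^{-i(K+V)t}$. Then for all $t\ge0$,
\[
\big|\tr\rho W(t)-e^{-it\tr\rho V}\big|\le\tfrac12t^2\Var_\rho V .
\]
\end{lemma}

\begin{proof}
Subtracting a multiple of the identity from $V$, we may assume $\tr\rho V=0$. Let $V(s)=e^{iKs}Ve^{-iKs}$ and $\sigma^2=\Var_\rho V$. Stationarity gives $\tr\rho V(s)=0$ and $\|V(s)\rho^{1/2}\|_{\rm HS}=\sigma$ for every $s$.

We have $W'(s)=-iV(s)W(s)$, and hence $(W^\dagger)'(s)=iW^\dagger(s)V(s)$. Therefore
\[
\|(W(s)-1)\rho^{1/2}\|_{\rm HS}=\|(1-W^\dagger(s))\rho^{1/2}\|_{\rm HS}\le s\sigma .
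\]
By the Cauchy--Schwarz inequality,
\[
\Big|\frac{d}{ds}\tr\rho W(s)\Big|=\big|\tr\big[\rho V(s)(W(s)-1)\big]\big|\le s\sigma^2 .
\]
Integrating proves the lemma.
\end{proof}

Now consider the experiment of the main text, with $V=V_b$. Write $u=\bra\phi W(t)\ket\phi$ and $u'=\bra{\phi'}W(t)\ket{\phi'}$. The return probability is
\[
\tfrac14\big|u'-i\kappa e^{imt}u\big|^2=\tfrac14\big(|u|^2+|u'|^2\big)+\tfrac\kappa2\,\mathrm{Im}\big(e^{imt}u\overline{u'}\big).
\]
Multiply by $2\kappa$ and average over the independent choices of $\kappa$, $\phi$ and $\phi'$. This gives
\[
\E[y\,|\,b]=\mathrm{Im}\Big(e^{imt}\,\tr\big[\rho_bW(t)\big]\ \overline{\tau(W(t))}\Big).
\]
Both $\rho_b$ and the maximally mixed state commute with $K$, and $\tau(V_b)=0$. Applying Lemma~\ref{lem:echo} to each factor yields
\begin{equation}\label{eq:ybound}
\big|\E[y\,|\,b]+\sin\big(t(f(b)-m)\big)\big|\le\tfrac12t^2\big(\Var_{\rho_b}V_b+\tau(V_b^2)\big).
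\end{equation}
This calculation uses only the average of the ensemble from which $\ket\phi$ is drawn.

\section{Response of Thermal States to Weak Fields}\label{app:thermal}

This appendix proves the three properties of $f$ that the algorithm needs.

\begin{lemma}\label{lem:thermal}
There are $\beta_0\in(0,\frac12]$ and $\Gamma\ge1$, depending only on $k$ and $g$, such that the following holds. For all $0<\beta\le\beta_0$, $\nu\in(0,1]$, $\hat x\in[-1,1]^d$ and $e\in\mathbb R^d$:
\begin{enumerate}
\item[(a)] $\Var_{\rho_b}V_b\le\Gamma^2\|e\|_2^2$ and $\tau(V_b^2)\le\Gamma^2\|e\|_2^2$ for every $b$;
\item[(b)] $\E|f-\E f|^4\le\Gamma^4\|e\|_2^4$;
\item[(c)] Eq.~\eqref{eq:response} holds.
\end{enumerate}
For fixed $k$, both $1/\beta_0$ and $\Gamma$ are bounded by polynomials in $g$.
\end{lemma}

\subsection{Expectation values at complex couplings}

We begin with a standard consequence of the high-temperature cluster expansion~\cite{Kliesch,HMS,HKT}. We include a proof in order to have exactly the form we need.

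\begin{lemma}\label{lem:complex}
Let $\mathcal P$ be a set of nonidentity Pauli strings of weight at most $k$, with at most $g'$ strings acting on each qubit. Let $H_z=\sum_{P\in\mathcal P}z_PP$, where the $z_P$ are complex and $|z_P|\le z_0:=1/(3^{k+1}g')$. Then $\tau(e^{-H_z})\ne0$. Moreover, every operator $O$ supported on a set $S$ of qubits satisfies
\[
|\langle O\rangle|:=\big|\tau(Oe^{-H_z})/\tau(e^{-H_z})\big|\le3^{|S|}\|O\| .
\]
\end{lemma}

\begin{proof}
For a set $X$ of qubits, let $\mathcal P_X$ be the strings supported inside $X$. Let $H_X$ be the corresponding part of $H_z$, and put $Z_X=\tau(e^{-H_X})$. Two strings are adjacent if their supports meet. Call $\mathcal A\subseteq\mathcal P_X$ \emph{attached} to $S\subseteq X$ if the support of every connected component of $\mathcal A$ meets $S$.

Put $u=e^{z_0}-1\le1.2z_0$. We claim that
\begin{equation}\label{eq:count}
\sum_{\mathcal A\subseteq\mathcal P_X\text{ attached to }S}(2^ku)^{|\mathcal A|}\le(3/2)^{|S|}.
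\end{equation}
We use induction on $|X|$. If $S$ is empty, the sum is $1$. Otherwise pick $i\in S$, and let $\mathcal B$ consist of the strings of $\mathcal A$ that act on $i$. Then $\mathcal A\setminus\mathcal B$ lies in $\mathcal P_{X\setminus\{i\}}$ and is attached to $(S\cup\supp\mathcal B)\setminus\{i\}$. This set has at most $|S|-1+k|\mathcal B|$ elements. Summing over $\mathcal B$ bounds the left side of~\eqref{eq:count} by $(3/2)^{|S|-1}(1+3^ku)^{g'}$. Since $(1+3^ku)^{g'}\le e^{0.4}<3/2$, the claim follows.

Let $E(\mathcal A)$ be the sum of those terms of the exponential series in which exactly the strings of $\mathcal A$ occur. Then $\|E(\mathcal A)\|\le u^{|\mathcal A|}$, and $E$ is multiplicative over sets with disjoint supports. Separating the components that meet $S$ from the others gives
\begin{equation}\label{eq:expand}
\tau(Oe^{-H_X})=\sum_{\mathcal A\subseteq\mathcal P_X\text{ attached to }S}\tau\big(OE(\mathcal A)\big)\,Z_{X\setminus(S\cup\supp\mathcal A)} .
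\end{equation}

We now show by induction on $|X|$ that $Z_X\ne0$ and $|Z_{X\setminus\{i\}}|\le2|Z_X|$ for $i\in X$. We have $Z_\emptyset=1$. Take $O=1$ and $S=\{i\}$ in~\eqref{eq:expand}. The term $\mathcal A=\emptyset$ equals $Z_{X\setminus\{i\}}$. By the induction hypothesis, each other term has modulus at most $(2^ku)^{|\mathcal A|}|Z_{X\setminus\{i\}}|$. Hence~\eqref{eq:count} gives $|Z_X/Z_{X\setminus\{i\}}-1|\le1/2$, which completes the induction.

For general $O$, it follows that each term of~\eqref{eq:expand} has modulus at most $\|O\|2^{|S|}(2^ku)^{|\mathcal A|}|Z_X|$. A last use of~\eqref{eq:count} proves the lemma.
\end{proof}

\subsection{Locality of the response}

Introduce the variables $\xi=\beta\hat x$ and $h=\beta\nu b$, and write $v=(\xi,h)$. A calibration term becomes $O_a=\frac12(h_{i\alpha}\sigma_i^{\alpha'}+h_{i\alpha'}\sigma_i^\alpha)$, and
\[
\beta K=\sum_a\xi_aO_a+\sum_{i,\alpha}h_{i\alpha}\sigma_i^\alpha .
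\]
The physical values of $v$ lie in the real box $\|v\|_\infty\le\beta$. We extend $v$ to the complex polydisc $\|v\|_\infty\le v_0:=z_0/5$, taking $g'=g+3$. There $\|O_a\|\le1$, and every Pauli coefficient of $\beta K$ has modulus at most $2v_0+2v_0^2\le z_0$. By Lemma~\ref{lem:complex}, the functions
\[
F_a(v)=\langle O_a\rangle,\qquad G_{aa'}(v)=\langle O_aO_{a'}\rangle-\langle O_a\rangle\langle O_{a'}\rangle
\]
are analytic, with $|F_a|\le3^k$ and $|G_{aa'}|\le2\cdot9^k$.

Let $\partial_a$ be the mixed derivative with respect to the variables of the monomial $p_a(h)$, divided by $2$ if a variable is squared. Thus $\partial_aF(0)$ is the coefficient of $p_a(h)$ in the Taylor series of $F$. Put $A=(6/v_0)^k+1$. By Cauchy's estimate, each of the three functions
\begin{equation}\label{eq:three}
G_{aa'},\qquad \partial F_a/\partial h_{i\alpha},\qquad Q_{aa'}:=(-1)^{|S_a|}\partial_aF_{a'}-\delta_{aa'}
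\end{equation}
has modulus at most $A$ on the polydisc of radius $v_0/2$.

We next find their orders of vanishing at $v=0$. Join two qubits if some $O_a$ acts on both. Let $\ell(a,a')$ be the graph distance between $S_a$ and $S_{a'}$, and let $\ell(i,a)$ be the distance between $i$ and $S_a$. Assign to $\xi_a$ the support $S_a$, and to $h_{i\alpha}$ the support $\{i\}$.

To compute the Taylor coefficient of a monomial, we may set all variables outside the monomial to zero. Suppose the monomial has fewer than $\ell(a,a')$ factors of $\xi$. Then the remaining variables do not connect $S_a$ to $S_{a'}$. The exponential factorizes across a cut separating these sets, so $G_{aa'}$ vanishes identically in those variables. Hence $G_{aa'}$ vanishes to order at least $\ell(a,a')$.

For the same reason, a monomial that appears in $F_a$ and contains $h_{i\alpha}$ has at least $\ell(i,a)$ factors of $\xi$. Hence $\partial F_a/\partial h_{i\alpha}$ vanishes to order at least $\ell(i,a)$, and $\partial_aF_{a'}$ vanishes to order at least $\ell(a,a')$. At infinite distance these functions vanish identically.

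In addition, $Q_{aa'}(0)=0$ for all $a$ and $a'$. To see this, set $\xi=0$. The state is then a product state, with
\[
\langle\sigma_i^\alpha\rangle=-h_{i\alpha}\,\frac{\tanh|h_i|}{|h_i|},\qquad |h_i|^2=\sum_\alpha h_{i\alpha}^2 .
\]
For couplings and calibration terms alike, this gives
\[
F_{a'}(0,h)=(-1)^{|S_{a'}|}\,p_{a'}(h)\prod_{i\in S_{a'}}\frac{\tanh|h_i|}{|h_i|}.
\]
Every monomial here other than $p_{a'}$ has degree at least three in the variables of some qubit. The monomials $p_a$ are distinct and have degree at most two at each qubit. The coefficient of $p_a$ is therefore $(-1)^{|S_a|}\delta_{aa'}$, as claimed.

Put $q=2\beta/v_0$, and assume $q\le1$. We apply the Schwarz lemma on complex lines through the origin to the functions~\eqref{eq:three}. Throughout the box $\|v\|_\infty\le\beta$ this gives
\begin{equation}\label{eq:decay}
|G_{aa'}|\le Aq^{\ell(a,a')},\qquad
\Big|\frac{\partial F_a}{\partial h_{i\alpha}}\Big|\le Aq^{\ell(i,a)},\qquad
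|Q_{aa'}|\le Aq^{\max\{1,\ell(a,a')\}} .
\end{equation}

Let $D=3kg$. At most $k(kg)^\ell$ qubits lie within distance $\ell$ of a given set of at most $k$ qubits. So at most $D^{\ell+1}$ indices $a$, and at most $D^{\ell+1}$ pairs $(i,\alpha)$, lie within that distance. Define $\beta_0=v_0/(48AD^2)$, so that $q\le1/(24AD^2)$. The row and column sums of the first two matrices of bounds in~\eqref{eq:decay} are then at most
\[
A\sum_{\ell\ge0}D^{\ell+1}q^\ell\le2AD=:\Gamma .
\]
Those of the third are at most $ADq+2AD^2q\le1/8$. By the Schur test, the three matrices of bounds have operator norms at most $\Gamma$, $\Gamma$ and $1/8$. The same is true of any matrices that they dominate entrywise in modulus.

\subsection{Proof of Lemma~\ref{lem:thermal}}

For (a), we have $\Var_{\rho_b}V_b=\sum_{a,a'}e_ae_{a'}G_{aa'}\le\Gamma\|e\|_2^2$. Also, $|\tau(O_aO_{a'})|\le1$, and this trace vanishes when the supports are disjoint. Hence $\tau(V_b^2)\le D\|e\|_2^2$.

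For (b), note that $f=\sum_ae_aF_a$. Changing one entry $b_{i\alpha}$ changes $h_{i\alpha}$ by at most $2\beta\le1$. It therefore changes $f$ by at most $u_{i\alpha}:=\sum_aAq^{\ell(i,a)}|e_a|$, and $\|u\|_2\le\Gamma\|e\|_2$. The bounded differences inequality~\cite{McDiarmid} gives
\[
\Pr\big(|f-\E f|\ge s\big)\le2\exp\big(-2s^2/\|u\|_2^2\big).
\]
Integrating against $4s^3\,ds$ yields $\E|f-\E f|^4\le\|u\|_2^4$.

For (c), let $u$ be uniform on $\{-1,0,1\}$. A smooth function $F$ of one variable satisfies
\[
\E\Big[\sqrt{\tfrac32}\,u\,F(u)\Big]=\sqrt{\tfrac23}\int_{-1}^1F'(s)\,\frac{ds}2,\qquad
\E\Big[\frac{3u^2-2}{\sqrt2}\,F(u)\Big]=\frac{\sqrt2}3\int_{-1}^1\frac{F''(s)}2\,(1-|s|)\,ds .
\]
Both integrals are taken against probability measures. Apply these identities to each variable of $p_a$. They show that $\E[\chi_aF_{a'}]$ equals $|\lambda_a|$ times an average of $\partial_aF_{a'}$ over points of the box $\|v\|_\infty\le\beta$. Since $p_a$ has degree at most $k$, they also show that $|\lambda_a|\ge(\beta\nu/2)^k$. Therefore
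\[
\frac{\E[\chi_af]}{\lambda_a}-e_a=\sum_{a'}\overline Q_{aa'}e_{a'},
\]
where each $\overline Q_{aa'}$ is an average of values of $Q_{aa'}$. By~\eqref{eq:decay}, $\|\overline Q\|\le1/8$. This proves~\eqref{eq:response}.\qed

The last step explains why the fields may be arbitrarily weak. Correlating with $\chi_a$ extracts the same power of $\nu$ from the desired term and from every unwanted term, so $\nu$ cancels from their ratio.

\section{Convergence and Cost of the Algorithm}\label{app:conv}

Here we prove Theorem~\ref{thm:main}. The symbols $C_1,C_2,\dots$ denote constants that depend only on $k$ and $g$, and are polynomial in $g$ for fixed $k$. We allow the return probability of each experiment to be wrong by at most
\[
\zeta=\mu^2/(1536\,\Gamma^2).
\]
The error may depend on the past, on $b$ and on $\kappa$.

\subsection{One stage}

Assume $\|e\|_2\le r$, and write $\bar f=\E f$. All expectations for a given experiment are conditioned on the earlier ones. Define the residual $\Delta$ by
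\[
\E[y\,|\,b]=-t\big(f(b)-m\big)+\Delta(b).
\]
Eq.~\eqref{eq:ybound}, Lemma~\ref{lem:thermal}(a) and the bound $|\sin s-s|\le s^2/2$ give
\[
|\Delta(b)|\le\tfrac12t^2\big(f(b)-m\big)^2+t^2\Gamma^2r^2+2\zeta .
\]
Suppose that $|\bar f-m|\le w$ and $w\ge\Gamma r$. Lemma~\ref{lem:thermal}(b) then gives $(\E|f-m|^4)^{1/4}\le2w$, and so
\begin{equation}\label{eq:Delta}
(\E\Delta^2)^{1/2}\le3t^2w^2+2\zeta .
\end{equation}

\emph{Centering.} Initially $m=0$ and $|\bar f|\le\|e\|_1\le\sqrt d\,r\le w$. Suppose that $|\bar f-m|\le w$ at the start of a round. Fix $p\in(0,\frac12]$ and take $M_0=\lceil C_1\log(1/p)\rceil$. Since $|y|\le2$, Azuma's inequality shows that $\bar y$ is within $1/128$ of the average of the conditional means, except with probability $p$. With $t=1/(24w)$ and $\zeta\le1/256$, Eq.~\eqref{eq:Delta} then gives
\[
\Big|m-\frac{\bar y}t-\bar f\Big|\le3tw^2+\frac{2\zeta+1/128}t\le\frac w8+\frac{3w}8=\frac w2 .
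\]
After $J$ rounds we have $|\bar f-m|\le\Gamma r$, except with probability $Jp$.

\emph{Bias of the update.} Now $w=\Gamma r$ and $t=\mu/(48\Gamma^2r)$. The update~\eqref{eq:update} adds to $\hat x$ the average of $M$ vectors $U$ with entries $U_a=-y\chi_a(b)/(t\lambda_a)$. Because $\E\chi_a=0$,
\[
\E U_a=\frac{\E[\chi_af]}{\lambda_a}-\frac{\E[\chi_a\Delta]}{t\lambda_a}.
\]
The $\chi_a$ are orthonormal, so Bessel's inequality gives $\sum_a\E[\chi_a\Delta]^2\le\E\Delta^2$. Together with~\eqref{eq:response} and~\eqref{eq:Delta}, this yields
\begin{equation}\label{eq:bias}
\|\E U-e\|_2\le\frac r8+\frac{3t^2\Gamma^2r^2+2\zeta}{t\mu}=\frac r8+\frac r{16}+\frac r{16}=\frac r4 .
\end{equation}

\emph{Fluctuations of the update.} Let $\|\theta\|_2\le1$. Since $|\chi_a|\le2^k$, changing $b_{i\alpha}$ changes $\sum_a\theta_a\chi_a(b)$ by at most $2^{k+1}\sum_{a:\,i\in S_a}|\theta_a|$. The squares of these bounds sum to at most $3\cdot4^{k+1}kg$. By the bounded differences inequality, $\sum_a\theta_a\chi_a$ is sub-Gaussian with parameter $C_2$.

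For a unit vector $u$, take $\theta_a=\mu u_a/\lambda_a$. Then
\[
|u\cdot U|\le\frac2{t\mu}\Big|\sum_a\theta_a\chi_a(b)\Big| .
\]
So $u\cdot(U-\E U)$ is conditionally sub-Gaussian with parameter $C_3/(t\mu)$. Apply the Chernoff bound to the sum of $M$ such martingale differences. Then take a union bound over a $\frac12$-net of the unit sphere with at most $5^d$ points~\cite{Vershynin}. The average of the vectors $U-\E U$ has norm at most $r/4$, except with probability
\[
5^d\exp\big(-M(t\mu r)^2/C_4\big).
\]
Since $t\mu r=\mu^2/(48\Gamma^2)$, this probability is at most $p$ for
\[
M=\big\lceil C_5\,\mu^{-4}\big(d+\log(1/p)\big)\big\rceil .
\]

By~\eqref{eq:bias}, the updated estimate is then within $r/2$ of $x$. Clipping to $[-1,1]^d$ cannot increase this distance. A stage therefore fails with probability at most $(J+1)p$.

\subsection{Total cost}

At stage $j=0,\dots,L-1$ we have $r_j=2^{-j}\sqrt d$, and we choose
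\[
p_j=\frac{\eta}{2(J+1)(L-j)^2}.
\]
The failure probabilities sum to at most $\pi^2\eta/12<\eta$. If no stage fails, the final distance from $x$ is at most $2^{-L}\sqrt d\le\epsilon\sqrt d$.

Stage $j$ uses $M+JM_0$ experiments. Because $J^2=O(d)$, we have $(J+1)\log(1/p_j)=O(d+\log^2(L/\eta))$. Summing over the stages gives~\eqref{eq:N}.

The centering times within a stage form a geometric series, whose total over all repetitions is at most $M_0/(24\Gamma r_j)$. The update takes time $M\mu/(48\Gamma^2r_j)$. Hence
\[
T\le C_6\,\mu^{-3}\sum_{j=0}^{L-1}\frac{2^j}{\sqrt d}\big(d+\log(1/\eta)+\log(L-j)\big)
\le C_7\,\mu^{-3}\,\frac{d+\log(1/\eta)}{\epsilon\sqrt d},
\]
which is~\eqref{eq:T}.

Only the running time remains. We use the theorem of Bakshi, Liu, Moitra and Tang~\cite{BLMTgibbs} in the following form. Consider a sum of Pauli strings of weight at most $k$, with bounded coefficients and at most $g+3$ strings on each qubit. There is a threshold $\beta_1$, inverse polynomial in $k$ and $g$, such that for $\beta\le\beta_1$ a classical algorithm samples pure product states whose average is within trace distance $\zeta'$ of the Gibbs state. For fixed $k$ its running time is polynomial in $n$, $g$ and $1/\zeta'$.

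Take $\beta=\min\{\beta_0,\beta_1\}$ and $\zeta'=\zeta/2$. This leaves a tolerance of $\zeta/2=:c\nu^{2k}$ for errors in the swaps, the simulation and the measurement. The state~\eqref{eq:cat} is then prepared and tested with $O(n)$ one- and two-qubit gates. Each outcome is processed with $O(kd)$ arithmetic operations. This completes the proof of Theorem~\ref{thm:main}.\qed

\section{Limits of Uninterrupted Experiments}\label{app:lower}

\subsection{Two elementary bounds}

Fix the random seed of a protocol. If it performs $N$ two-outcome experiments, then it has at most $2^N$ possible outputs. A ball of radius $\epsilon\sqrt d$ has volume at most $(\sqrt{2\pi\mathrm e}\,\epsilon)^d\le(6\epsilon)^d$. For $x$ uniform in $[-1,1]^d$, the success probability is therefore at most $2^N(3\epsilon)^d$. Requiring it to be at least $1/2$ gives the counting bound quoted in the main text.

Next, consider two hypotheses $x$ and $x'$. For an experiment with setting $b$ and time $t$, let
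\[
u=\min_\varphi\big\|e^{-iH(x,b)t}-e^{i\varphi}e^{-iH(x',b)t}\big\| .
\]
For any input and ancilla, the purified output states have overlap at least $1-u^2/2$ in modulus. The same lower bound holds for the Bhattacharyya coefficient $\sum_o\sqrt{P(o)P'(o)}$ of the two outcome distributions.

Backward induction over the experiments shows that the coefficient of the complete records is at least $1-\frac12\sup\sum_ju_j^2$, where the supremum is over records. Distinguishing the hypotheses with probability $2/3$ requires total variation distance at least $1/3$, and hence a coefficient of at most $\sqrt{8/9}$. Therefore
\begin{equation}\label{eq:twopoint}
\sup\sum_ju_j^2\ge\frac19 .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:dichotomy}}

Outside a proper algebraic set, each $H(x,b)$ has its largest possible number of distinct eigenvalues. On each connected component of the complement, the eigenvalues and spectral projectors are analytic~\cite{Kato}. The Jacobian of the eigenvalue differences attains its largest rank on the component outside a proper analytic subset. Take $x_0$ outside all these null sets.

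Suppose $R<d$. By the constant rank theorem, there is a smooth regular curve through $x_0$ along which all the eigenvalue differences are constant. Along this curve $e^{-iH(x,b)t}$ changes only by a global phase and by the motion of the spectral projectors. Two points of the curve at distance $3\epsilon\sqrt d$ therefore have $u=O(\epsilon)$, uniformly in $t$ and $b$. Attaining error $\epsilon$ distinguishes these points, so~\eqref{eq:twopoint} gives $N=\Omega(\epsilon^{-2})$.

Suppose $R=d$. Choose $d$ eigenvalue differences that form a bi-Lipschitz chart near $x_0$. Shrink the ball until no spectral projector moves by more than $10^{-3}$ in norm. It suffices to estimate each chosen difference $\omega$ to within $4\delta$, where $\delta$ is a small model-dependent multiple of $\epsilon$.

Prepare an equal superposition of eigenvectors of $H(x_0,b)$ for the two eigenvalues concerned. Evolve for a uniformly random time $t\in[0,1/\delta]$. Then test for the same superposition with a uniformly random relative phase $\varphi$. With a suitable sign convention for $\varphi$, the outcome $y=\pm1$ has conditional mean within $0.01$ of $\cos(\omega t+\varphi)$. Hence $2y\,e^{i(\omega't+\varphi)}$ has mean within $0.02$ of $\E_te^{i(\omega'-\omega)t}$.

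The modulus of the last quantity is at least $0.98$ if $|\omega'-\omega|\le\delta/2$, and at most $1/2$ if $|\omega'-\omega|\ge4\delta$. Let $\omega'$ range over a grid of spacing $\delta$, which has $O(1/\delta)$ points. By Hoeffding's inequality, $O(\log(d/\delta))$ experiments estimate all these means to within $0.1$, except with probability $1/(3d)$. The grid point whose estimate has the largest modulus is then within $4\delta$ of $\omega$. Repeating this for all $d$ differences proves (i).\qed

\subsection{Proof of Theorem~\ref{thm:time}}

Take the couplings $\sigma_1^z,\dots,\sigma_k^z$ and $V=\sigma_1^x\cdots\sigma_k^x$. Compare the two Hamiltonians
\[
H_\pm=\sum_{i=1}^k2^{-i}\sigma_i^z\pm\theta V,\qquad\theta=2\epsilon\sqrt{k+1}.
\]
Attaining error $\epsilon$ distinguishes them. In this subsection, implied constants depend only on $k$.

Let $K$ be the sum of $\sum_i2^{-i}\sigma_i^z$ and the applied fields. For small $\nu$ its eigenvalues are simple and separated by at least $2^{-k}$. Its eigenvectors are product states, in which each spin is tilted from the $z$ axis by $O(\nu)$. The diagonal entries of $V$ in this basis are therefore $O(\nu^k)$.

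Nondegenerate perturbation theory~\cite{Kato} now applies uniformly in the fields. Corresponding spectral projectors of $K\pm\theta V$ differ by $O(\theta)$. Corresponding eigenvalues differ by $O(\gamma)$, where $\gamma=\nu^k\theta+\theta^2$. Hence $u=O(\theta+t\gamma)$. We also have $u\le2$ and, by Duhamel's formula, $u\le2t\theta$. Combining the three bounds gives
\[
u^2=O\big(\min\{t^2\theta^2,\theta^2\}+\min\{1,t^2\gamma^2\}\big)=O(t\theta^2+t\gamma)=O(t\gamma).
\]
Eq.~\eqref{eq:twopoint} now yields $T=\Omega(1/\gamma)$.\qed

\end{document}
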